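# Normalising Optimistic Probabilities in Temporal Logics Over Finite Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

The probabilistic temporal logic $\mathrm{PLTL}_f$ gives each finite trace the largest probability that it has in any model of a formula. These values need not add up to one. We ask when they can be normalised and, when they cannot, how fast their sum grows. The logarithm of the sum over traces of length at most $n$ is the minimax regret of predicting a trace from the formula alone. We show that, for every satisfiable formula with rational constants, this regret is bounded, $\Theta(\log n)$ or $\Theta(n)$, and that its linear rate can be computed to any precision. Which case holds is undecidable, even for one fixed formula, with a single variable and no nested probabilities, whose constants are the only input. The coefficient of $\log n$ can be transcendental, and no algorithm approximates it within a constant factor. Our construction also shows that it is undecidable whether the word weights of a max-times automaton have a finite sum. In the fragment $\mathrm{PLTL}_f^0$, the case is decidable and the coefficient is a computable integer.

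## Introduction

Linear temporal logic over finite traces, $\mathrm{LTL}_f$ (De Giacomo and Vardi 2013), is a standard language for specifying processes that terminate. Maggi, Montali, and Peñaloza (2020) extended it to $\mathrm{PLTL}_f$, which can also bound the probability of what happens next. Its fragment $\mathrm{PLTL}_f^0$ has since been developed for process mining (Alman et al. 2022). A formula $\phi$ has many models, so the probability $P_\phi(t)$ of a trace $t$ is defined *optimistically*, using the model that favours $t$ most.

Maggi et al. point out that their maxima, being taken independently, can add up to more than one. The obvious remedy is to divide by the total. We ask whether this is possible: *is $\sum_t P_\phi(t)$ finite?* The sum is finite exactly when a single distribution predicts every trace as well as every model does, up to a constant factor. Otherwise, its partial sums measure the unavoidable loss, or *regret*, of a predictor that knows only the formula (Shtarkov 1987). To our knowledge, the question has not been studied for this logic.

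Our first contribution is a trichotomy. The regret of a satisfiable formula is bounded, logarithmic or linear, according to whether a computable real number $\rho_\phi$ is below, equal to or above one. In the bounded case, a deterministic finite-state predictor suffices.

Our second contribution is that each of the three cases is undecidable. The closest earlier results concern weighted automata. Over the nonnegative rationals with ordinary addition, a spectral radius decides whether the total weight is finite; see Agarwal and Thakkar (2026), whose normalisation of max-times automata concerns the largest word weight instead of the sum. For randomly switched max-times systems, Kordonis, Maragos, and Papavassilopoulos (2018) characterise mean-norm exponential stability by Lyapunov conditions over an unbounded number of steps. We show that no terminating test exists. Equivalence of tropical automata is undecidable (Krob 1994; Almagor, Boker, and Kupferman 2022), and their expected values on random words cannot be computed exactly (Michaliszyn and Otop 2018). These results do not settle convergence. For that, we need a total weight that is *known exactly* when a machine runs forever and that *drops* when it halts. Kiefer (2018) met a similar asymmetry for the total variation distance, proving the strict threshold problem undecidable and leaving the non-strict one open. We obtain the exact value by extending an automaton so that its sum telescopes.

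Our third contribution concerns the logarithmic case. In universal coding, a smooth parameter typically costs $\frac12\log n$ (Rissanen 1996) and a change point costs $\log n$ (Merhav 1993). In $\mathrm{PLTL}_f$, every rational coefficient from $1$ upwards occurs, and so does $2-\log_3 2$. Although the linear rate can be approximated arbitrarily well, the logarithmic coefficient cannot be approximated within any constant factor. Non-integer coefficients and undecidability both disappear in $\mathrm{PLTL}_f^0$.

The constructions are in the main text, and the proofs are in the appendices.

## Preliminaries

**The Logic.** Formulas are given by
$$\varphi::=a\mid\neg\varphi\mid\varphi\wedge\varphi\mid\bigcirc\varphi\mid\varphi\,U\varphi\mid\circledcirc_{\bowtie p}\varphi,$$
where $a$ is a variable, ${\bowtie}\in\{\le,\ge,<,>\}$, and $p\in[0,1]$ is rational. An *interpretation* is a finite tree with a valuation at each node and a probability distribution on the children of each inner node. At a node:

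- $\bigcirc\varphi$ holds iff the node is inner and all its children satisfy $\varphi$;
- $\varphi\,U\psi$ holds iff $\psi$ holds, or both $\varphi$ and $\bigcirc(\varphi\,U\psi)$ hold;
- $\circledcirc_{\bowtie p}\varphi$ holds iff the children satisfying $\varphi$ have total probability $\bowtie p$.

A *model* of $\phi$ satisfies $\phi$ at its root. We write $\circledcirc_{=p}$ for the conjunction of the two non-strict bounds. The formula $\mathsf{last}:=\neg\bigcirc\top$ identifies leaves, and $\mathbf G\varphi:=\varphi\,U(\varphi\wedge\mathsf{last})$ says that $\varphi$ holds throughout the subtree.

**Trace Probabilities.** Let $\Sigma$ be the set of valuations of the variables of $\phi$. A *trace* is a word in $\Sigma^+$. The probability of a branch is the product of the probabilities along it. Maggi et al. define $P_I(t)$ as the probability of a branch of $I$ that spells $t$. If several branches do so, one may take the largest probability or add them all. We write $\oplus$ for the chosen operation, $\max$ or $+$. *All our results hold for both choices.* We set $P_I(t)=0$ if no branch spells $t$, and $P_\phi(t):=\sup_{I\models\phi}P_I(t)$.

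**Weighted Automata.** A *max-times automaton* is a finite automaton whose transitions, initial states and final states carry positive rational weights. It maps a word to the largest product of weights along an accepting run, or to $0$ if there is none. Such functions are *recognisable*. They are effectively closed under pointwise maximum, pointwise product, the concatenation
$$(f\bullet g)(w):=\max_{w=uv}f(u)g(v),$$
and the corresponding star $f^*$ when $f(\varepsilon)=0$ (Droste, Kuich, and Vogler 2009). In each construction, the underlying unweighted automaton depends only on those of the arguments.

For a nonnegative function $f$ on words, let $Z_f(n):=\sum_{|w|\le n}f(w)$. The limit $Z_f(\infty)$ is the *mass* of $f$. We call $f$ *vanishing* if it is not identically zero and $f(w)\to0$ as $|w|\to\infty$.

## The Regret of a $\mathrm{PLTL}_f$ Formula

From now on, formulas are satisfiable, and $Z_\phi$ abbreviates $Z_{P_\phi}$.

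**Definition 1.** The formula $\phi$ is *normalisable* if $Z_\phi(\infty)<\infty$. Its *regret* at horizon $n$ is
$$R_\phi(n):=\inf_D\ \max_{|t|\le n,\ P_\phi(t)>0}\ \log\frac{P_\phi(t)}{D(t)},$$
where $D$ ranges over probability distributions on traces, called *predictors*.

This is defined for all large $n$, and $R_\phi(n)=\log Z_\phi(n)$ (Shtarkov 1987). Indeed, if $P_\phi\le C\cdot D$ on traces of length at most $n$, then summing gives $Z_\phi(n)\le C$. The predictor $P_\phi/Z_\phi(n)$ on these traces attains the bound.

**Example 2.** Let
$$\phi_p:=\mathbf G\big(\circledcirc_{\le p}(a\wedge\neg\mathsf{last})\wedge\circledcirc_{\le p}(\neg a\wedge\neg\mathsf{last})\big).$$
A trace of length $m\ge2$ has optimistic probability $p^{m-2}$, so $Z_{\phi_p}(n)=2+4\sum_{j=0}^{n-2}(2p)^j$. The regret is bounded for $p<\frac12$, equals $\log n+O(1)$ for $p=\frac12$, and is linear for $p>\frac12$.

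To treat arbitrary formulas, we describe $P_\phi$ by finitely many operators. The *type* of a node is the set of subformulas of $\phi$ that it satisfies. Types play the role of the atoms of Maggi et al. Each type $q$ determines a valuation $\ell(q)$. The *profile* of an inner node is the vector $x$ in which $x_r$ is the total probability of its children of type $r$.

Ranging over all interpretations, let $X_p$ be the set of profiles of inner nodes of type $p$, let $F$ be the set of types of leaves, and let $Q_0$ be the set of types of roots of models. Draw an edge $p\to r$ if $x_r>0$ for some $x\in X_p$. Let $Q$ be the set of types reachable from $Q_0$. For $c\in\Sigma$ and $g\in\mathbb R_{\ge0}^Q$, put
$$(T_cg)(p):=\sup_{x\in X_p}\ \bigoplus_{r\in Q,\ \ell(r)=c}x_r\,g(r),$$
where empty suprema and maxima are $0$. Let $T_{c_1\cdots c_n}:=T_{c_1}\circ\cdots\circ T_{c_n}$.

**Lemma 3.** *For $c\in\Sigma$ and $u\in\Sigma^*$,*
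$$P_\phi(cu)=\max_{p\in Q_0,\ \ell(p)=c}(T_u\mathbf 1_F)(p).$$
*The sets $Q_0,Q,F$ are computable from $\phi$, and $T_cg$ is rational and computable for rational $g$.*

Now define the matrices
$$K_u(p,q):=(T_u\mathbf 1_q)(p),\qquad A_n:=\sum_{|u|=n}K_u.$$
Writing $\|\cdot\|$ for the sum of all entries, let $\rho_\phi:=\inf_{n\ge1}\|A_n\|^{1/n}$.

**Theorem 4.** *Let $\phi$ be satisfiable, and let $s=|Q|\le2^{|\phi|}$.*

1. *If $\rho_\phi<1$, then $\phi$ is normalisable.*
2. *If $\rho_\phi=1$, then $\log n-O(1)\le R_\phi(n)\le s\log n+O(1)$.*
3. *If $\rho_\phi>1$, then $R_\phi(n)=n\log\rho_\phi+O(\log n)$.*

*Moreover, $\rho_\phi=\sup_{n\ge1,\,q\in Q}A_n(q,q)^{1/n}$. Hence $\rho_\phi$ can be computed from $\phi$ to any precision.*

In particular, no formula has regret of order $\log\log n$ or $\sqrt n$. The proof adapts to the nonlinear operators $T_c$ the connecting-word argument used for products of nonnegative matrices (Feng and Lau 2002).

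A predictor is *finite-state* if, given a prefix, the probabilities of each next valuation and of stopping depend only on the state that a deterministic finite automaton reaches on that prefix.

**Theorem 5.** *The formula $\phi$ is normalisable iff there are a finite-state predictor $D$ and a constant $C$ such that $P_I(t)\le C\cdot D(t)$ for all models $I$ and all traces $t$. Given a normalisable formula, one can compute $D$ and $C$.*

## From Automata to Formulas

Our lower bounds come from encoding max-times automata. Writing the state of the automaton into the valuations would not work, because different runs would become different traces and would all be counted. Instead, we store the current transition in a stopping probability, which the trace does not reveal.

Call a formula *simple* if it has one variable $a$ and every argument of $\circledcirc$ is a Boolean combination of $a$ and $\mathsf{last}$. We write the two valuations as $0$ and $1$, and put $\lambda_0:=\neg a$ and $\lambda_1:=a$.

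Consider an automaton over $\{0,1\}$ in which each transition $e$ has a letter $c_e$, a target $q_e$ and a weight $\omega_e<1$. Choose pairwise distinct rationals $\kappa_e\in(0,1-\omega_e)$, and define
$$\mathsf{do}_e:=\circledcirc_{=\kappa_e}(a\wedge\mathsf{last})\wedge\circledcirc_{=\omega_e}\neg\mathsf{last},\qquad 
\mathsf{at}_q:=\bigcirc\mathsf{last}\vee\bigvee_{e\text{ leaves }q}\mathsf{do}_e,$$
$$\phi:=\neg a\wedge\Big(\bigvee_{q\text{ initial}}\mathsf{at}_q\Big)\wedge\mathbf G\bigwedge_e\Big(\mathsf{do}_e\to\bigcirc\big(\mathsf{last}\vee(\lambda_{c_e}\wedge\mathsf{at}_{q_e})\big)\Big).\tag{1}$$
After recoding the alphabet and redistributing the weights, this construction applies to every vanishing recognisable function.

**Lemma 6.** *From a max-times automaton for a vanishing function $f$, one can compute a satisfiable simple formula $\phi$ such that, for some integer $C$ and all large $n$,*
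$$Z_f(\lfloor n/C\rfloor)/C\le Z_\phi(n)\le C\,Z_f(Cn).$$
*Apart from its probability constants, $\phi$ depends only on the underlying unweighted automaton.*

Thus finite mass and exponential growth both pass from $f$ to $\phi$. Likewise, $Z_f(n)=\Theta(n^\alpha)$ gives $R_\phi(n)=\alpha\log n+O(1)$. In that case, we call $\alpha$ the *coefficient* of $\phi$.

**Theorem 7.** *Every positive integer is the coefficient of a simple formula. So is $k-\log p_1/\log p_0$, for every integer $k\ge2$ and all rationals $0<p_0<p_1<1$. In particular, the coefficients include all rationals $\alpha\ge1$ and the transcendental number $2-\log_32$.*

The non-integer coefficients come from a sequence of jobs, one of which may need unusually many retries. Appendix B develops this example.

## Undecidability

Fix a deterministic counter machine $M$ with two halting states, labelled $-$ and $+$. On input $z\in\mathbb N$, it simulates the $z$-th program. If that program halts, $M$ empties its counters and halts, in state $-$ if the output was $0$ and in state $+$ otherwise. Let $\mathsf H_-$ and $\mathsf H_+$ be the corresponding sets of inputs. Both sets and their union are $\Sigma^0_1$-complete, and no decidable set separates $\mathsf H_-$ from $\mathsf H_+$ (Minsky 1967; Rogers 1967).

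### An Automaton of Known Mass

We code a configuration as a vector in $\mathbb Z^d$. It has one indicator coordinate for each state, and two coordinates $c$ and $1-c$ for each counter with value $c$. Let $x^0$ be the code of the initial configuration on input $z$, and let $x^-,x^+$ be the codes of the two halting configurations.

Each branch of an instruction becomes a *rule* $r=(G_r,\Delta_r)$, with $G_r\subseteq\{1,\dots,d\}$ and $\Delta_r\in\{-1,0,1\}^d$. The rule applies at $x$ if $x_i\le0$ for all $i\in G_r$, and it leads to $x+\Delta_r$. The set $G_r$ contains the coordinates of all states other than the source of $r$. It also contains the coordinate $c$ if $r$ requires a counter to be zero, or $1-c$ if $r$ decrements it. Let $\mathcal R$ be the set of rules.

As in Almagor, Boker, and Kupferman (2022), an automaton can detect a faulty computation by guessing a violated test. We describe this through maps $B_r:\mathbb Z^d\to\mathbb Z^d$:
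$$(B_ry)_i:=\begin{cases}\max(y_i+\Delta_{r,i},\,0)&i\in G_r,\\ y_i+\Delta_{r,i}&i\notin G_r.\end{cases}$$
For $u=r_1\cdots r_m$, let $B_u:=B_{r_1}\circ\cdots\circ B_{r_m}$, and put $\operatorname{top}(y):=\max_i(x^0_i+y_i)$. We will see that $\operatorname{top}(B_u(-x^\pm))\le0$ iff $u$ is a computation of $M$ from $x^0$ to $x^\pm$.

A sum over all $u$ with the single vector $y=-x^\pm$ would have an unknown value. The key step is to sum over *all* vectors $y$, with weights that make the sum telescope. Let $|y|:=\sum_i|y_i|$, and define
$$\nu(y):=4^{-|y|},\qquad\delta:=\frac1{2\,|\mathcal R|\,4^d},\qquad\eta(y):=\nu(y)-\delta\sum_{r\in\mathcal R}\ \sum_{y':\,B_ry'=y}\nu(y'),$$
$$h(y):=\max\big(2,3^{\operatorname{top}(y)}\big),\qquad V:=\sum_y\nu(y)h(y).$$
The telescoping itself is the classical representation of an excessive measure as a potential (Kemeny, Snell, and Knapp 1976). What makes it useful here is that $\eta$ is positive and recognisable in unary notation, and that $V$ is a computable rational.

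Let $\langle y\rangle$ be the word that lists, for $i=1,\dots,d$, exactly $|y_i|$ copies of the letter $i^+$ or $i^-$, according to the sign of $y_i$. A *block* is a word $u\langle y\rangle\#_b$ with $u\in\mathcal R^*$, $y\in\mathbb Z^d$ and $b\in\{-1,1\}$. It is *halting* if, for one of the two signs, $y=-x^\pm$ and $u$ is a computation from $x^0$ to $x^\pm$. If $M$ halts, there are two halting blocks, which differ only in $b$. Otherwise there are none.

Let $\theta(y,b)\in\{1,2,3\}$ be any function that equals $2$ for $y\notin\{-x^-,-x^+\}$. Define
$$\mu_\theta(u\langle y\rangle\#_b):=\frac{\delta^{|u|}\,\eta(y)}{2V}\,\max\big(\theta(y,b),\,3^{\operatorname{top}(B_uy)}\big),\tag{2}$$
and let $\mu_\theta$ be $0$ on all other words. We write $\mu$ for the case $\theta\equiv2$.

**Lemma 8.** *For every such $\theta$ and every input $z$:*

1. *$\mu_\theta$ is recognised by a max-times automaton that is computable from $z$, and only its weights depend on $z$;*
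2. *$\mu_\theta$ is positive on all blocks, and $\sum_w|w|\,\mu_\theta(w)<\infty$;*
3. *$\mu$ has mass exactly $1$;*
4. *$\mu_\theta=\frac12\theta(y,b)\,\mu$ on halting blocks, and $\mu_\theta=\mu$ elsewhere.*

### The Three Cases

Choose $\theta(-x^\pm,b)=2\pm1$. The mass of $\mu_\theta$ is then below $1$ for $z\in\mathsf H_-$, above $1$ for $z\in\mathsf H_+$, and exactly $1$ otherwise. Applying Lemma 6 to $\mu_\theta^*$ gives our main result.

**Theorem 9.** *There is a computable sequence of satisfiable simple formulas $\phi_z$, differing only in their probability constants, whose regret is*

- *bounded if $z\in\mathsf H_-$;*
- *linear if $z\in\mathsf H_+$;*
- *$\log n+O(1)$ otherwise.*

*Normalisability and linear regret are $\Sigma_1^0$-complete, and logarithmic regret is $\Pi^0_1$-complete. No decidable set separates the formulas of bounded regret from those of linear regret.*

The construction also has consequences outside the logic. Given nonnegative matrices $M_0,M_1$, consider the system $v_{n+1}=M_{c_n}\otimes v_n$ on nonnegative vectors, where $\otimes$ is the max-times product and the $c_n$ are independent fair bits. The system is *mean-norm exponentially stable* if $\mathbb E\|v_n\|_\infty\le C\gamma^n\|v_0\|_\infty$ for some constants $C$ and $\gamma<1$ and all $n,v_0$ (Kordonis et al. 2018).

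**Corollary 10.** *No computable function of $\phi$ bounds $Z_\phi(\infty)$ for all normalisable $\phi$. Moreover, it is undecidable whether*

1. *a max-times automaton over two letters, with weights in $(0,1]$, has finite mass;*
2. *the system given by two nonnegative rational matrices is mean-norm exponentially stable.*

### The Logarithmic Coefficient

Theorem 9 rests on an exact threshold, which approximations of $\rho_\phi$ cannot locate. For the coefficient, even approximation fails.

Choose now $\theta(-x^\pm,b)=2+b$. This moves weight from one halting block to the other, so $\mu_\theta$ always has mass $1$, and it differs from $\mu$ iff $M$ halts. Consider a process that may switch $k$ times between these two distributions, without announcing the switches. If the distributions coincide, switching has no effect. If they differ at all, each switch adds $\log n$ to the regret, as a change point does in Merhav (1993).

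**Theorem 11.** *From $k\ge1$ and $z$, one can compute a satisfiable simple formula whose coefficient is $k+1$ if $M$ halts on $z$, and $1$ otherwise. Hence no algorithm approximates the coefficient within a constant factor, even under the promise that it exists and is a positive integer.*

## The $\mathrm{PLTL}_f^0$ Fragment

A $\mathrm{PLTL}_f^0$ formula $\Phi$ is a finite set of constraints $\circledcirc_{\bowtie_ip_i}\varphi_i$, with each $\varphi_i$ in $\mathrm{LTL}_f$. In the multiple-world semantics that Maggi et al. use for this fragment, a model is a finitely supported distribution on traces under which each $\varphi_i$ has probability $\bowtie_ip_i$.

A *scenario* assigns a truth value to each $\varphi_i$. A model can concentrate all the probability of a scenario on any one of its traces. Hence $P_\Phi(t)$ depends only on the scenario of $t$, and our question reduces to counting the words of a regular language.

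**Proposition 12.** *For a satisfiable $\mathrm{PLTL}_f^0$ formula $\Phi$, either $R_\Phi(n)=\Theta(n)$, or $R_\Phi(n)=k\log n+O(1)$ for an integer $k\ge0$. One can decide which case holds and compute $k$.*

## Conclusions

Whether the optimistic probabilities of a $\mathrm{PLTL}_f$ formula can be normalised is semi-decidable but undecidable. When they cannot, the regret is logarithmic or linear. Its linear rate is a computable real number, whereas its logarithmic coefficient admits no constant-factor approximation algorithm. The negative results need only one variable and no nested probabilities.

Two questions remain. In the logarithmic case, we have bounded $R_\phi(n)/\log n$ from both sides, but we have not shown that it converges for every formula. We have also not determined the complexity of approximating $\rho_\phi$.

## Appendix A: Proofs

**Proof of Lemma 3.** By induction on subformulas, the type of a leaf is determined by its valuation. The type of an inner node is determined by its valuation, its profile, and the set $S$ of types of its children.

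Let $W_u(p)$ be the supremum of $P_I(\ell(p)u)$ over interpretations $I$ whose root has type $p\in Q$. Then $W_\varepsilon=\mathbf 1_F$. If the root is a leaf, then $P_I(\ell(p)cu)=0$. If it is inner with profile $x$, then grouping its children by type gives
$$P_I(\ell(p)cu)\le\bigoplus_{r\in Q,\ \ell(r)=c}x_rW_u(r).$$
Conversely, take a root of type $p$ with profile $x$. For each $r\in S$, replace the children of type $r$ by one child of type $r$ and probability $x_r$. When $x_r>0$, choose the subtree of this child to come arbitrarily close to $W_u(r)$. The root keeps its type. Hence $W_{cu}=T_cW_u$, which proves the identity.

For computability, fix a valuation, a nonempty set $S$ and a candidate type $p$. The probability vectors on $S$ that produce $p$ are described by a computable finite system of rational linear inequalities, some possibly strict. Start from the types of leaves, and repeatedly add every type for which such a system is feasible with $S$ among the types already found. This yields exactly the types that occur. It also presents each $X_p$ as a finite union of solution sets, from which the edges and $Q$ are computable. The supremum of a linear function over a nonempty solution set is the value of a rational linear program over its closure. So $T_cg$ is rational and computable for either choice of $\oplus$. ∎

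**Proof of Theorem 4.** Each $T_u$ is monotone, positively homogeneous and subadditive. Therefore
$$\max_qK_u(p,q)g(q)\le(T_ug)(p)\le\sum_qK_u(p,q)g(q).\tag{3}$$
Taking $g=T_v\mathbf 1_q$ gives, for every $r$,
$$K_u(p,r)K_v(r,q)\le K_{uv}(p,q)\le\sum_{r'}K_u(p,r')K_v(r',q).\tag{4}$$
Summing over $u$ and $v$ gives the same inequalities for $A_m$, $A_n$ and $A_{m+n}$. Note that $A_1(p,r)>0$ iff $p\to r$ is an edge.

Write $\rho=\rho_\phi$ and $\lambda:=\sup_{n\ge1,q}A_n(q,q)^{1/n}$. Since $A_n(q,q)^m\le\|A_{nm}\|\le\|A_m\|^n$, we have $\lambda\le\rho$. We claim that, for every positive $\tau\ge\lambda$,
$$\|A_n\|=O\big((n+1)^{s-1}\tau^n\big).\tag{5}$$

Fix $q$, and let $Y$ be its strongly connected component. If $p\in Y$, choose $m$ with $A_m(q,p)>0$. Then
$$A_n(p,q)A_m(q,p)\le A_{n+m}(p,p)\le\tau^{n+m},$$
so $A_n(p,q)=O(\tau^n)$.

Now let $p\notin Y$ and $u=c_1\cdots c_n$. Write $T_{c_{i+1}\cdots c_n}\mathbf 1_q=g_i'+g_i''$, with $g_i'$ supported in $Y$ and $g''_i$ supported outside $Y$. Let $o_i$ be $T_{c_i}g'_i$ with its entries in $Y$ set to zero. Subadditivity gives $g''_{i-1}\le o_i+T_{c_i}g''_i$. As $g''_n=0$, it follows that $g''_0\le\sum_iT_{c_1\cdots c_{i-1}}o_i$. Applying (3) twice and summing over $u$ yields
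$$A_n(p,q)\le\sum_{i=1}^n\ \sum_{r\notin Y,\ r'\in Y}A_{i-1}(p,r)\,A_1(r,r')\,A_{n-i}(r',q).$$
Let $\operatorname{ht}(q)\le s$ be the largest number of components on a path ending in $q$. Every nonzero term above has $\operatorname{ht}(r)<\operatorname{ht}(q)$. Induction on $\operatorname{ht}(q)$ thus gives $A_n(p,q)=O((n+1)^{\operatorname{ht}(q)-1}\tau^n)$. This proves (5), and hence $\rho=\lambda$. By Lemma 3, the infimum and the supremum provide computable upper and lower bounds converging to $\rho$.

By Lemma 3 and (3), the traces of length $n+1$ contribute at most $\|A_n\|$ to the mass. Together with (5), this gives the upper bounds in all three cases.

For the lower bounds, note that every type in $Q$ has a path to $F$: take a node of that type and descend along children of positive probability. For $p,q\in Q$, fix paths from $Q_0$ to $p$ and from $q$ to $F$, each with fewer than $s$ edges. By Lemma 3, (3) and (4), they give words $u_p,v_q$ with $1\le|u_p|+|v_q|\le2s$, and a constant $\gamma>0$, such that
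$$P_\phi(u_p\,u\,v_q)\ge\gamma K_u(p,q)\quad\text{for all }u,p,q.$$
For each $n\ge1$, some entry of $A_n$ is at least $\rho^n/s^2$. Hence
$$Z_\phi(n+2s)-Z_\phi(n)\ge\gamma\rho^n/s^2.$$
This gives $Z_\phi(n)=\Omega(n)$ if $\rho=1$, and $Z_\phi(n)=\Omega(\rho^n)$ if $\rho>1$. ∎

**Proof of Theorem 5.** If $D$ and $C$ exist, then $Z_\phi(\infty)\le C$. Conversely, let $\phi$ be normalisable. By Theorem 4, a search finds $m\ge1$ with $\|A_m\|<1$. Every trace is uniquely of the form $t=c\,u_1\cdots u_kv$ with $c\in\Sigma$, $|u_i|=m$ and $|v|<m$. Put
$$D(t):=\frac{1-\|A_m\|}{|\Sigma|\,|\Sigma^{<m}|}\ \prod_{i=1}^k\|K_{u_i}\|.$$
This is a distribution, because $\sum_{|u|=m}\|K_u\|=\|A_m\|$. After the first letter, its conditional probabilities depend only on the letters read since the last complete $u_i$, so it is finite-state. All entries of $K_v$ are at most $1$. By (3) and (4),
$$P_\phi(t)\le\|K_{u_1\cdots u_kv}\|\le s^2\prod_i\|K_{u_i}\|,$$
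which is a computable constant times $D(t)$. ∎

**Proof of Lemma 6.** Replace the letters by binary codewords of a common length $l\ge1$. Each transition becomes a path whose first transition carries the old weight and whose other transitions have weight $1$. The new function $f'$ is vanishing, and $Z_{f'}(n)=Z_f(\lfloor n/l\rfloor)$. Remove all states that lie on no accepting run.

Every cycle now has weight below $1$, since otherwise pumping it would contradict that $f'$ is vanishing. Choose a rational $\tau>1$ such that all simple cycles still have weight at most $1$ when every transition weight is multiplied by $\tau$. Let $\pi(p)$ be the largest inflated weight of a possibly empty path from $p$. It is attained on a simple path, so it is a computable positive rational. A transition from $p$ to $q$ of weight $\omega$ satisfies $\tau\omega\pi(q)\le\pi(p)$. Replace its weight by $\omega\pi(q)/\pi(p)<1$. This changes path weights only by bounded factors.

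Let $g_q(u)$ be the largest new weight of a path from $q$ that reads $u$, or $0$ if there is none. Let $g$ be the maximum of the $g_q$ over initial states $q$. Choose for each state $q$ a word $v_q$ leading from $q$ to a final state. For some constant $C'$,
$$f'(u)\le C'g(u),\qquad g(u)\le C'\sum_qf'(uv_q).$$
It therefore suffices to prove $Z_\phi(n+2)=2Z_g(n)$ for the formula (1). The root of every model is inner and labelled $0$, so it is enough to show that
$$P_\phi(0uc)=g(u)\quad\text{for all }u\in\{0,1\}^*,\ c\in\{0,1\}.$$

[$\le$] For a node $v$ of a model, let $m_v(u)$ be the total probability of the downward paths from $v$ whose nodes after $v$ are inner and spell $u$. We show by induction on $u$ that $v\models\mathsf{at}_p$ implies $m_v(u)\le g_p(u)$. For $u=\varepsilon$, both sides are $1$.

Consider a word $c'u$. If $v\models\bigcirc\mathsf{last}$, then $m_v(c'u)=0$. Otherwise, $v\models\mathsf{do}_e$ for some $e$ leaving $p$. The inner children of $v$ then have total probability $\omega_e$, carry the label $c_e$, and satisfy $\mathsf{at}_{q_e}$. So $m_v(c'u)=0$ for $c'\ne c_e$, and
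$$m_v(c_eu)\le\omega_eg_{q_e}(u)\le g_p(c_eu).$$
At the root, this bounds the total probability of all branches spelling $0uc$ by $g(u)$.

[$\ge$] Given a path $e_1\cdots e_n$ from an initial state that reads $u$, take nodes $v_0,\dots,v_n$, with root $v_0$ labelled $0$. Give $v_{i-1}$ three children:

- the node $v_i$, with label $c_{e_i}$ and probability $\omega_{e_i}$;
- a leaf with label $1$ and probability $\kappa_{e_i}$;
- a leaf with label $0$ and the remaining probability.

Give $v_n$ a single child, a leaf labelled $c$. Since the $\kappa_e$ are distinct, $v_{i-1}$ satisfies $\mathsf{do}_e$ exactly for $e=e_i$. The node $v_n$ satisfies every $\mathsf{at}_q$, and neither it nor any leaf satisfies any $\mathsf{do}_e$. So the tree is a model. Its unique branch spelling $0uc$ has probability $\prod_i\omega_{e_i}$. The case $n=0$ shows that $\phi$ is satisfiable.

Throughout the construction, the weights affect only the constants $\omega_e$ and $\kappa_e$. ∎

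To apply Lemma 6, we use the following observation. Take finitely many nonzero functions of finite mass that are $0$ on the empty word and have all values below $1$. Then every concatenation of these functions and their stars is vanishing. Indeed, a factorisation of a long word has either many factors, whose weights are bounded away from $1$, or one long factor, whose weight is small.

**Proof of Theorem 7.** Let $\beta$ give weight $\frac12$ to each of two fresh letters. Then $Z_{\beta^*}(n)=n+1$. If $f$ does not use these letters, then $Z_{f\bullet\beta^*}(n)=\sum_{j\le n}Z_f(j)$, which raises a polynomial growth exponent by one. Iterating with new letters produces all positive integers.

Appendix B gives a vanishing recognisable function with exponent $2-\log p_1/\log p_0$, and the same step produces every $k\ge2$. Lemma 6 turns these functions into formulas. Powers of $\frac12$ for $p_0$ and $p_1$ give all non-integer rationals above $1$. Finally, $p_0=\frac13$ and $p_1=\frac12$ give $2-\log_32$, which is transcendental by the Gelfond–Schneider theorem. ∎

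**Proof of Lemma 8.** For $u=r_1\cdots r_m$, put $x^j:=x^0+\Delta_{r_1}+\dots+\Delta_{r_j}$. The $i$-th coordinate of $x^{j-1}+B_{r_j}y$ is $\max(x^j_i+y_i,\,x_i^{j-1})$ if $i\in G_{r_j}$, and $x^j_i+y_i$ otherwise. Iterating gives
$$\operatorname{top}(B_uy)=\max\Big(\{x^m_i+y_i: 1\le i\le d\}\cup\{x^{j-1}_i: 1\le j\le m,\ i\in G_{r_j}\}\Big).\tag{6}$$

We first examine $\eta$. Let $\sigma(j):=\sum_{l\le j}4^{-|l|}$. This is a rational below $\frac53$, and it equals $(5-4^{-j})/3$ for $j\ge0$. Both $B_r$ and $\nu$ split over the coordinates. Hence $\nu(y)^{-1}\sum_{B_ry'=y}\nu(y')$ is a product of $d$ factors. With $\Delta=\Delta_{r,i}$, the $i$-th factor is
$$\begin{array}{c|ccc}&y_i<0&y_i=0&y_i>0\\\hline i\notin G_r&4^{-\Delta}&4^{-|\Delta|}&4^{\Delta}\\ i\in G_r&0&\sigma(-\Delta)&4^{\Delta}\end{array}$$
Every entry is at most $4$. By the choice of $\delta$, the ratio $\eta(y)/\nu(y)$ is a rational in $[\frac12,1]$ that depends only on the signs of the coordinates of $y$.

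Next we examine $V$. Let $\bar z:=\max_ix^0_i\ge1$ and
$$\Lambda(k):=\sum_{\operatorname{top}(y)\le k}\nu(y)=\prod_i\sigma(k-x^0_i).$$
Then
$$V=2\Lambda(0)+\sum_{k\ge1}3^k\big(\Lambda(k)-\Lambda(k-1)\big).$$
For $k\ge\bar z$, the value $\Lambda(k)$ is an explicit rational polynomial in $4^{-k}$. So for $k>\bar z$, the difference $\Lambda(k)-\Lambda(k-1)$ is such a polynomial without constant term. Thus $V$ is a finite sum of rationals and of geometric series with ratios $3/4^j$, $1\le j\le d$. It is a positive rational, computable from $z$.

[1] The fraction in (2) is computed by a deterministic automaton. It checks that its input is a block and remembers the signs of $y$. It has weight $\delta$ on each rule, weight $\frac14$ on each letter of $\langle y\rangle$, and weight $\eta(y)/(2V\nu(y))$ on the end marker. The function $\theta(y,b)$ is recognisable, since it only requires comparing $\langle y\rangle$ with two fixed words.

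For each $i$, take an automaton with two states, both final with weight $1$. The first state has initial weight $3^{x^0_i}$. It loops with weight $3^{\Delta_{r,i}}$ on a rule $r$, with weight $3^{\pm1}$ on $i^\pm$, and with weight $1$ on all other letters. On a rule $r$ with $i\in G_r$, it may instead move with weight $1$ to the second state. That state loops with weight $1$ on every letter. By (6), the maximum of these $d$ automata on a block is $3^{\operatorname{top}(B_uy)}$.

Closure under maximum and product now yields $\mu_\theta$. The input $z$ enters only through $x^0$ and $V$, which occur only in weights.

[2] Positivity follows from $\eta\ge\nu/2$. By (6), $\operatorname{top}(B_uy)\le\bar z+|u|+|y|$. Hence
$$\delta^{|u|}\nu(y)\max\big(3,3^{\operatorname{top}(B_uy)}\big)\le3^{\bar z}(3\delta)^{|u|}(3/4)^{|y|}.\tag{7}$$
Since $3\delta|\mathcal R|<1$, the right-hand side is summable over $u$ and $y$, even after multiplication by $|u|+|y|+1$.

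[3] Put
$$V_m:=\delta^m\sum_{|u|=m}\sum_y\nu(y)\,h(B_uy).$$
Then $V_0=V$, and by (7) the $V_m$ are finite and tend to $0$. In $V_{m+1}$, write each word as $ur$, use $B_{ur}=B_u\circ B_r$, and group the vectors $y'$ by $y=B_ry'$. The definition of $\eta$ gives
$$V_{m+1}=\delta^m\sum_{|u|=m}\sum_y\big(\nu(y)-\eta(y)\big)\,h(B_uy).$$
Taking both values of $b$ into account, the blocks with $|u|=m$ have total $\mu$-weight $(V_m-V_{m+1})/V$. These numbers add up to $V_0/V=1$.

[4] Only $y=-x^\pm$ needs checking. By (6), $\operatorname{top}(B_u(-x^\pm))\le0$ iff every rule of $u$ applies when it is used and $x^m\le x^\pm$ coordinatewise. The first condition says that $u$ is a computation, and makes $x^m$ a code. All codes have the same coordinate sum, so the second condition then says that $x^m=x^\pm$.

On a halting block, the power of $3$ in (2) is therefore at most $1$, and the maximum is $\theta(y,b)$. On any other block with $y=-x^\pm$, the power is at least $3$, and $\theta$ has no effect. ∎

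Blocks come in pairs of equal $\mu$-weight. So $\mu\le\frac12$ and $\mu_\theta\le\frac34$, and the functions in the proofs of Theorems 9 and 11 are vanishing. Because of the end markers, every word has at most one factorisation into blocks.

**Proof of Theorem 9.** Let $\theta(-x^\pm,b)=2\pm1$, let $\zeta$ be the mass of $\mu_\theta$, and let $f:=\mu_\theta^*$. The words with $m$ blocks have total $f$-weight $\zeta^m$. By Lemma 8, there are three cases.

If $z\in\mathsf H_-$, then $\zeta<1$, and $f$ has finite mass.

If $z\in\mathsf H_+$, then $\zeta>1$. For some $L$, the blocks of length at most $L$ already have total weight $\zeta_0>1$. Hence $Z_f(Lm)\ge\zeta_0^m$.

Otherwise, $f=\mu^*$, and $Z_f(n)\le n+1$. Let $L$ be the mean block length under $\mu$. By Markov's inequality, each number of blocks $m\le n/(2L)$ contributes at least $\frac12$ to $Z_f(n)$. So $Z_f(n)=\Theta(n)$.

Lemma 6 and Theorem 4 now give formulas $\phi_z$ with the stated regrets. They differ only in their constants, by Lemma 8(1). Hardness and inseparability follow from the properties of $\mathsf H_\pm$. For membership, Theorem 4 shows that the regret is bounded iff some $\|A_n\|<1$, and linear iff some $A_n(q,q)>1$. Both conditions are semi-decidable, and the regret is logarithmic iff both fail. ∎

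**Proof of Corollary 10.** Given a computable bound, we could semi-decide non-normalisability by searching for an $n$ such that $Z_\phi(n)$ exceeds the bound. This contradicts Theorem 9.

Now consider the function $g$ built for $\phi_z$ in the proof of Lemma 6. It is computed by an automaton over two letters with weights in $(0,1]$, and it has finite mass iff $z\in\mathsf H_-$. This proves item 1.

For item 2, let $M_c(q,p)$ be twice the largest weight of a $c$-transition from $p$ to $q$ in this automaton, or $0$ if there is none. The largest value of $\mathbb E\|v_n\|_\infty$ over $\|v_0\|_\infty=1$ is attained at the all-ones vector, and equals
$$b_n:=\sum_{|u|=n}\max_pg_p(u).$$
The sequence $b_n$ is submultiplicative, so it decays exponentially iff it is summable. Every state is reachable from an initial state, so it is summable iff $g$ has finite mass. ∎

**Proof of Theorem 11.** Let $\theta(-x^\pm,b)=2+b$. By Lemma 8, both $\mu$ and $\mu_\theta$ are distributions on blocks with finite mean length. Put $\mu_l:=\mu$ for even $l$ and $\mu_l:=\mu_\theta$ for odd $l$, and let
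$$f:=\mu_0^*\bullet\mu_1^*\bullet\cdots\bullet\mu_k^*.$$
If $M$ does not halt, then $f=\mu^*$, and $Z_f(n)=\Theta(n)$ as before. Suppose that $M$ halts. We show that $Z_f(n)=\Theta(n^{k+1})$.

Fix $m\ge k$. For $J=(j_1,\dots,j_k)$ with $0=j_0\le j_1\le\dots\le j_k\le j_{k+1}=m$, let $D_J$ be the distribution of $m$ independent blocks $w_1,\dots,w_m$, where $w_i$ has law $\mu_l$ for $j_l<i\le j_{l+1}$. On words with $m$ blocks, $f=\max_JD_J$. These words therefore have total weight at most $(m+1)^k$. The same bound holds for $m<k$, so $Z_f(n)=O(n^{k+1})$.

For the lower bound, let $w_*$ be the halting block with $b=-1$, so that $\mu_\theta(w_*)=\mu(w_*)/2>0$. Define
$$\xi_i:=\mathbf 1[w_i=w_*]-\tfrac34\mu(w_*),\qquad S_j:=\xi_1+\dots+\xi_j.$$
If $w_i$ has law $\mu_l$, then $(-1)^l\xi_i$ has positive mean.

Choose consecutive disjoint intervals $N_1,\dots,N_k\subseteq\{1,\dots,m\}$, each with $\lfloor m/k\rfloor$ elements. For $J\in N_1\times\dots\times N_k$, let $E_J$ be the event that, for every $l$, the function $j\mapsto(-1)^{l-1}S_j$ has $j_l$ as its unique maximiser on $N_l$. These events are pairwise disjoint. The condition for $l$ says that, for all $j\in N_l$,
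$$(-1)^{l-1}(\xi_{j_l}+\dots+\xi_{j+1})>0\ \text{ if }j<j_l,\qquad(-1)^l(\xi_{j_l+1}+\dots+\xi_j)>0\ \text{ if }j>j_l.$$
Under $D_J$, the event $E_J$ thus asks $2k$ independent random walks to stay positive for finitely many steps. Each walk has independent, identically distributed, bounded steps of positive mean, with one of two fixed laws.

Such a walk stays positive forever with positive probability. Indeed, its infimum is almost surely finite by the strong law of large numbers, and any finite initial run of positive steps has positive probability. Hence $D_J(E_J)\ge\gamma$ for a constant $\gamma>0$ independent of $m$ and $J$.

By Markov's inequality, there is an $L$, also independent of $m$ and $J$, such that the word is longer than $Lm$ with $D_J$-probability at most $\gamma/2$. Using $f\ge D_J$ on $E_J$, the words with $m$ blocks and length at most $Lm$ have total $f$-weight at least $\lfloor m/k\rfloor^k\gamma/2$. Summing over $m\le n/L$ gives $Z_f(n)=\Omega(n^{k+1})$.

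Lemma 6 provides the formula. An algorithm approximating the coefficient within a factor $C$ would decide halting, by taking $k+1>C^2$. ∎

**Proof of Proposition 12.** The scenario probabilities of the models of $\Phi$ are exactly the solutions of a computable system of linear inequalities (Maggi et al. 2020). The system states the constraints of $\Phi$ and gives probability $0$ to the unsatisfiable scenarios. Hence the supremum $m_S$ of the probability of each scenario $S$ is computable. Moving all the probability of $S$ to one of its traces preserves the constraints, so $P_\Phi(t)=m_S$ for every trace $t$ of $S$.

The traces whose scenario has $m_S>0$ form an effectively regular language $L$. There are finitely many scenarios, so $Z_\Phi(n)=\Theta(|L\cap\Sigma^{\le n}|)$. Take a deterministic automaton for $L$ in which every state lies on an accepting run. If some state lies on two different simple cycles, the count grows exponentially. Otherwise it is $\Theta(n^k)$, where $k$ is the largest number of cycles met by a path (Szilard et al. 1992). Both the case and $k$ can be read from the automaton. ∎

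## Appendix B: Example

Consider a process that handles a sequence of jobs. A job with $j$ retries is written $r^j\#$. Ordinarily, each further retry has probability $p_0$. For one job, which the trace does not identify, the factor for each retry is $p_1$ instead, where $0<p_0<p_1<1$. Put
$$\mu(r^j\#):=(1-p_0)p_0^j,\qquad\mu'(r^j\#):=(1-p_0)p_1^j,\qquad f:=\mu^*\bullet\mu'\bullet\mu^*.$$
The function $f$ is recognisable and vanishing. Let $\beta:=1-\log p_1/\log p_0$, so that $p_1/p_0=p_0^{-\beta}$. We show that $Z_f(n)=\Theta(n^{1+\beta})$.

The best run treats the longest job as the exceptional one. For a word with $m\ge1$ jobs whose largest number of retries is $Y$,
$$f(w)=\mu^*(w)\,(p_1/p_0)^Y.$$
The total weight of these words is thus $\mathbb E\,(p_1/p_0)^Y$, where the jobs are drawn independently from $\mu$. We have
$$\Pr(Y\ge j)=1-(1-p_0^j)^m\le mp_0^j.$$
Let $l:=\lfloor\log_{1/p_0}m\rfloor$. Then $1\le mp_0^l<1/p_0$, and $(p_1/p_0)^l=\Theta(m^\beta)$.

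For the upper bound,
$$\mathbb E\,(p_1/p_0)^Y\le(p_1/p_0)^l+\sum_{j>l}mp_1^j=(p_1/p_0)^l\Big(1+\frac{mp_0^l\,p_1}{1-p_1}\Big)=O(m^\beta).$$
Summing over $m\le n$ gives $Z_f(n)=O(n^{1+\beta})$.

For the lower bound, $\Pr(Y\ge l)\ge1-1/\mathrm e$. A job has mean length $1/(1-p_0)$, so the word has length at most $2m/(1-p_0)$ with probability at least $\frac12$. Both events hold with probability at least $\frac12-1/\mathrm e>0$. Each $m\le(1-p_0)n/2$ therefore contributes $\Omega(m^\beta)$ to $Z_f(n)$, and $Z_f(n)=\Omega(n^{1+\beta})$.

For $p_0=\frac13$ and $p_1=\frac12$, Lemma 6 gives a simple formula $\phi$ with
$$R_\phi(n)=(2-\log_32)\log n+O(1).$$
Without the exceptional job, the regret would be $\log n+O(1)$, the cost of not knowing when the process stops. That single job adds about $0.369\log n$.
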